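# Mini-batch Training of Skinny Trees Converges Without Bounded Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skinny Trees (Ibrahim, Behdin and Mazumder, 2024) selects features while training a soft tree ensemble by proximal mini-batch gradient descent. Its convergence theorem covers full batches and scalar least squares, and assumes that the leaf weights stay bounded. We show that this assumption can fail for a single stump, and we prove convergence without it. The only change to the algorithm is to damp the hyperplane step quadratically once the leaf norm exceeds a chosen radius. Almost surely, the selected features stabilize, the hyperplanes converge, and the leaves either converge or escape to infinity in a limiting direction. The result allows any batch size with learning rates $t^{-a}$, $2/3<a\le1$, as well as vector outputs, cross-entropy and dense-to-sparse scheduling. It also covers full batches with a constant learning rate, where no smaller power of damping suffices.

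## 1 INTRODUCTION

Soft tree ensembles can be trained by gradient methods, so feature selection can be built into their training. Ibrahim et al. (2024) do this with a group $\ell_0$–$\ell_2$ penalty on the splitting hyperplanes. Their Theorem 1 gives descent, bounded hyperplanes and convergence of all parameters. It requires full batches, a fixed penalty, scalar least squares and a piecewise polynomial activation. Its Assumption (A3) also requires a data-dependent bound on the leaf weights along the whole run.

The objective works against this last assumption. Hyperplanes are penalized and leaves are not, so shrinking a hyperplane while inflating its leaves can lower the objective indefinitely. The parameters then have no cluster point, and the usual Kurdyka–Łojasiewicz (KL) argument cannot start. Mini-batches also remove the descent property. In this paper we treat both difficulties together.

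**Contributions.**

- We prove almost sure convergence of the hyperplanes and of the normalized leaves under mini-batch training, with no boundedness assumption (Theorem 1). The theorem of Ibrahim et al. is a special case.
- We show that leaves do escape, with full batches and with mini-batches. Without (A3), the original theorem is false for every learning rate (Theorem 2).
- Our main tool is a version of Thom's gradient conjecture at infinity that tolerates sampling noise, even when the noise exceeds the gradient (Lemma 7).

## 2 RELATED WORK

**Iterates with a cluster point.** The original proof uses the KL framework of Attouch et al. (2013). Jia et al. (2023) remove global smoothness but need a cluster point. For stochastic gradient descent on Łojasiewicz functions, see Tadić (2015), Dereich and Kassing (2021) and Qiu et al. (2024). The last work shows, for rates $t^{-a}$ with $2/3<a\le1$, that the iterates converge or their norm tends to infinity. We work in the same range of exponents and also resolve the second alternative. We borrow the time windows of Tadić and Qiu et al.

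**Escape to infinity.** Two lines of work are relevant.

1. *Gradient flows.* Kurdyka, Mostowski and Parusiński (2000) proved Thom's conjecture on limits of secants. Grandjean (2007) proved its semialgebraic version at infinity, and Do, Jentzen and Kuckuck (2026) proved both versions in every o-minimal structure. Non-oscillation of gradient trajectories has also been announced (arXiv:2612.21513, arXiv:2612.33902). These results concern exact flows, and we claim no novelty for that case. We take the idea of a bounded control function, and the study of the region where the radial derivative dominates, from Kurdyka et al. (2000). Curves of minimal gradient go back to Kurdyka (1998).
2. *Implicit bias.* Ji and Telgarsky (2020) prove directional convergence of gradient flow for homogeneous networks. Cai et al. (2025) treat gradient flow and full-batch descent for nearly homogeneous networks. Both use exponential-type losses and assume that the data have been separated. We need neither homogeneity nor separation, and we allow sampling noise.

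**Organization.** Sections 3 and 4 describe the model and objective. Section 5 gives the algorithm and main theorem, and Section 6 gives the example. All proofs are in the Supplement.

## 3 PRELIMINARIES

An ensemble has $m$ perfect binary trees of depth $d$, inputs in $\mathbb R^p$ and outputs in $\mathbb R^c$. A node with hyperplane $w$ sends a fraction $S(w\cdot x)$ of an input $x$ to the left. We collect all hyperplanes in $W$ and all leaf weights in $O$. The prediction is
$$f(x;W,O)=O^\top\pi(x;W),$$
where each entry of $\pi$ is the product of the routing fractions on a root-to-leaf path. The slice $W_k$ holds all coefficients of feature $k$, and $\|W\|_0$ counts the nonzero slices. We write $|\cdot|$ for Euclidean norms.

*Definable* refers to a fixed o-minimal expansion of the real field containing $\exp$ (van den Dries, 1998). By Wilkie (1996), one such structure contains all functions built from piecewise polynomials, $\exp$ and $\log$.

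## 4 PROBLEM FORMULATION

Let $(x_n,y_n)_{n\le N}$ be the data and $u=(W,O)$. For a batch $A$, put
$$\ell_A(u)=\frac1{|A|}\sum_{n\in A}L\big(y_n,f(x_n;u)\big),\qquad h_A(u)=\ell_A(u)+\frac{\lambda_2|W|^2}{m(2^d-1)}.$$
Write $h$ for the full-batch function. The objective at iteration $t$ is
$$P_t(u)=h(u)+\gamma_t\|W\|_0,$$
where $\gamma_t\ge0$ is deterministic and nondecreasing, with finite limit $\gamma$. This includes a fixed penalty $\gamma_t=\lambda_0$ and the dense-to-sparse schedule of Ibrahim et al.

## 5 OPTIMIZATION APPROACH

### 5.1 Proximal mini-batch gradient descent with damping

Fix any $B\ge1$ and let $\rho_t=\max\{1,|O_t|/B\}$. Given a batch $A_t$ and a learning rate $\eta_t>0$, update
$$
\begin{aligned}
O_{t+1}&=O_t-\eta_t\nabla_Oh_{A_t}(u_t),\\
W_{t+1}&=\operatorname{Thr}_{\sqrt{2\eta_t\gamma_t}/\rho_t}\big(W_t-\eta_t\rho_t^{-2}\nabla_Wh_{A_t}(u_t)\big).
\end{aligned}\tag{1}
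$$
Here $\operatorname{Thr}_b$ sets every slice of norm less than $b$ to zero. The second line is the proximal step with learning rate $\eta_t/\rho_t^2$. The damping matches the curvature in $W$, like the block step sizes of Bolte et al. (2014). While $|O_t|\le B$, iteration (1) is Algorithm 1 of Ibrahim et al.

### 5.2 Convergence Analysis

Put $\tau_t=1+\sum_{i<t}\eta_i$. We use the following assumptions.

**(H1)** *(Activation.)* $S$ is bounded and definable, with Lipschitz derivative.

**(H2)** *(Loss.)* Each $L(y_n,\cdot)$ is nonnegative, convex and definable, with Lipschitz gradient.

**(H3)** *(Learning rates.)* One of two regimes holds.

- **(S)** Batches of any fixed size are drawn independently and uniformly. The rates are deterministic, $\tau_t\to\infty$, and $\eta_t=O(\tau_t^{-2-\kappa})$ for some $\kappa\in(0,1]$.
- **(F)** Batches are full and $\eta_t=\eta\le\bar\eta$.

These assumptions cover the smooth-step and logistic activations, least squares and multiclass cross-entropy. Regime (S) includes $\eta_t=\eta_0(t+1)^{-a}$ for all $\eta_0>0$ and $2/3<a\le1$.

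**Theorem 1.** *Let $\lambda_2>0$ and assume (H1) and (H2). There is $\bar\eta>0$, depending only on the data, the model, $\lambda_2$ and $B$, such that under (H3) the following hold almost surely from every initial point.*

1. *The values $P_t(u_t)$ converge. In regime (F), $P_t(u_{t+1})\le P_t(u_t)$.*
2. *The hyperplanes $W_t$ are bounded. If $\gamma>0$, the set of selected features eventually equals a fixed set $Q$. (If $\gamma=0$, put $Q=\{1,\dots,p\}$.)*
3. *The hyperplanes $W_t$ converge. Either $O_t$ converges, or $|O_t|\to\infty$ and $O_t/|O_t|$ converges.*
4. *$\liminf_t\big(|\nabla_{W_Q}h(u_t)|+(1+|O_t|)\,|\nabla_Oh(u_t)|\big)=0$. In particular, a finite limit is stationary on the selected features.*

Under the original assumption $|O_t|\le B$, damping never occurs and escape is impossible. Regime (F) then gives all three parts of the original theorem.

In general, Part 3 shows that $f(x;u_t)/(1+|O_t|)$ converges for every input $x$. The predicted class therefore stabilizes wherever this limit has a unique largest coordinate.

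## 6 A SYNTHETIC EXAMPLE

Take one stump, one feature, the squared loss $(f-y)^2/2$, and the four samples $y=x\in\{\pm1,\pm2\}$. Use the smooth-step $S=(1+H)/2$, where $H(z)=(3z-z^3)/2$ on $[-1,1]$ and $H(z)=\operatorname{sign}z$ elsewhere. Fix $\lambda_2>0$ and $\gamma_t=\lambda_0\in(0,5/4)$, and write $P$ for the objective. The best constant predictor has value $5/4$, and the set $\{P<5/4\}$ is nonempty and open.

**Theorem 2.** *For this example and any $B\ge1$:*

1. *Replace $\rho_t$ in (1) by $\rho_t^{\nu/2}$, where $0\le\nu<2$. Use full batches and any constant $\eta>0$. If $P(u_0)<5/4$, then either the objective increases at some iteration or $W_t$ does not converge.*
2. *For (1) in regime (F), $P(u_0)<5/4$ implies $|O_t|\to\infty$.*
3. *For (1) in regime (S), if $h(u_0)\le1/4$ and $\sum_t\eta_t^2$ is sufficiently small, then $|O_t|\to\infty$ with probability at least $1/2$.*

The case $\nu=0$ is the original algorithm. Thus (A3) cannot simply be deleted from the original theorem, and the damping exponent $2$ is optimal in regime (F).

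## 7 CONCLUSION

With quadratic damping, Skinny Trees settles on one feature set and one collection of hyperplanes, even when mini-batch training sends the leaves to infinity. We have not treated exponents $a\le2/3$ or convergence of the unnormalized predictions during escape. Our proof that damping is necessary concerns constant learning rates only.

# SUPPLEMENTARY MATERIAL

## S1 NOTATION AND BACKGROUND

Constants $C$ may change from line to line. In pathwise arguments they may depend on the path.

We use the monotonicity theorem, $C^1$ cell decomposition, definable choice, curve selection and dimension theory (van den Dries, 1998). In particular, a uniformly bounded definable family of functions of one variable has uniformly bounded total variation.

Call a definable function $\varepsilon(s)\ge0$ **small** if it is integrable at $+\infty$. A small function is eventually continuous and nonincreasing, and tends to zero. If $b(s)$ is bounded and definable, then $|b'(s)|$ is small.

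We also use two published results.

- *KL inequality* (Kurdyka, 1998, applied to $\pm h$). If $h$ is definable and $C^1$ near $\bar u$, then $\psi'(|h-h(\bar u)|)\,|\nabla h|\ge1$ near $\bar u$ wherever $h\ne h(\bar u)$. Here $\psi$ is continuous, concave, increasing, $C^1$ away from $0$, and $\psi(0)=0$.
- *Robbins–Siegmund theorem.* Let $V_t,U_t\ge0$ be adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+b_t)V_t-U_t$, where $b_t\ge0$ and $\sum b_t<\infty$. Then almost surely $V_t$ converges and $\sum U_t<\infty$.

## S2 PROOF OF THEOREM 1

**Overview and Preliminaries.** The proof has three steps.

1. We show that the selected features stabilize and the loss converges (Lemmas 1 and 2).
2. We average over windows to obtain a perturbed gradient curve (Lemma 3).
3. We construct a control function for such curves at infinity (Lemmas 4–7).

Put $\|(W,O)\|_\rho^2=\rho^2|W|^2+|O|^2$. We abbreviate this norm for $\rho=\rho_t$ by $\|\cdot\|_t$, and its dual by $\|\cdot\|_{t,*}$.

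**Lemma 1.** *There is $M\ge1$ such that, for every batch $A$, every $R\ge1$ and $|O|,|O'|\le R$,*
$$|\nabla_O\ell_A|\le MR,\qquad|\nabla_W\ell_A|\le MR^2,$$
$$|\nabla_Oh_A(u)-\nabla_Oh_A(u')|\le MD,\qquad|\nabla_Wh_A(u)-\nabla_Wh_A(u')|\le MRD,$$
*where $D=R|W-W'|+|O-O'|$. Moreover $\|\nabla h_A(u_t)\|_{t,*}^2\le Ch(u_t)$, with $C$ deterministic.*

*Proof.* A bounded function with Lipschitz derivative has bounded derivative. Hence $\pi_n=\pi(x_n;\cdot)$ and its Jacobian $J_n$ are bounded and Lipschitz. The vector $e_n=\nabla L(y_n,O^\top\pi_n)$ has norm at most $CR$ and changes by at most $CD$ between $u$ and $u'$. The sample gradients are $\pi_ne_n^\top$ and $J_n^\top Oe_n$, which gives the four displayed bounds.

A nonnegative function with Lipschitz gradient satisfies $|\nabla L|^2\le CL$. Thus $|e_n|^2\le Ch$. Together with $|W|^2\le Ch$ and $|O_t|\le B\rho_t$, this proves the last claim. ∎

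Consequently, on $\{|O|\le2B\rho\}$ the gradient is $8MB^2$-Lipschitz from $\|\cdot\|_\rho$ to its dual. If $\eta_tM\le1$, then $|O_{t+1}|\le2B\rho_t$, and with $\Delta_t=u_{t+1}-u_t$,
$$h(u_{t+1})\le h(u_t)+\langle\nabla h(u_t),\Delta_t\rangle+4MB^2\|\Delta_t\|_t^2.\tag{S1}$$

For large leaves we use logarithmic polar coordinates. Let $v=(w,\theta)$, $\hat\theta=\theta/|\theta|$, and
$$F(v,s)=h(Bw,e^s\hat\theta),\qquad X=e^{-2s}\nabla F.\tag{S2}$$
The components of $X$ are
$$X_w=Be^{-2s}\nabla_Wh,\qquad X_\theta=\frac{I-\hat\theta\hat\theta^\top}{|\theta|}\,e^{-s}\nabla_Oh,\qquad X_s=\langle\hat\theta,e^{-s}\nabla_Oh\rangle.$$
Apply Lemma 1 with $R=e^s$. For $s\ge0$ and $\frac12\le|\theta|\le2$, the field $X$ is bounded when $w$ is bounded. It is also Lipschitz in $v$, with a constant $M'$ depending only on $M$ and $B$. We take $M'\ge8MB^2$ and set
$$\bar\eta=\frac1{32(M'+1)}.$$
These estimates remain valid when $h$ is restricted to a subset of the features.

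**Lemma 2.** *In regime (F), $P_t(u_{t+1})\le P_t(u_t)-\|\Delta_t\|_t^2/(4\eta)$. In both regimes, the selected set stabilizes if $\gamma>0$, and (1) eventually acts without thresholding on the subspace of features in $Q$. Almost surely $h(u_t)$ converges and, with gradients taken in that subspace,*
$$\sum_t\eta_t\|\nabla h(u_t)\|_{t,*}^2<\infty,\qquad\rho_t^2\le C\tau_t.\tag{S3}$$

*Proof.* If $\gamma=0$ there is no thresholding, and the arguments about the selected set can be skipped.

*Regime (F).* Optimality of the proximal step gives
$$\langle\nabla h(u_t),\Delta_t\rangle+\frac{\|\Delta_t\|_t^2}{2\eta}+\gamma_t\|W_{t+1}\|_0\le\gamma_t\|W_t\|_0.$$
Adding (S1) proves descent. Changes in $\gamma_t$ add at most $p\gamma$ to the objective in total. Hence $P_t(u_t)$ converges and $\sum\|\Delta_t\|_t^2<\infty$. In particular $\rho_t/\rho_{t-1}\to1$, and Cauchy–Schwarz gives $\rho_t^2\le C\tau_t$.

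A change of the selected set at step $t\ge1$ forces
$$\|\Delta_t\|_t\ge\sqrt{2\eta\gamma_{t-1}}\,\min\{1,\rho_t/\rho_{t-1}\},$$
so there are finitely many changes. Afterwards $\|\Delta_t\|_t=\eta\|\nabla h(u_t)\|_{t,*}$, and the remaining claims follow.

*Regime (S).* Assumption (H3) implies $\sum\eta_t^2<\infty$. Convexity gives $\langle\nabla_O\ell_A,O\rangle\ge-\max_nL(y_n,0)$. Therefore
$$|O_{t+1}|^2\le(1+C\eta_t^2)|O_t|^2+C\eta_t,$$
and $\rho_t^2\le C\tau_t$. A zero slice can become nonzero only if
$$2\gamma_t\le\eta_t\rho_t^{-2}|\nabla_W\ell_{A_t}|^2\le C\eta_t\tau_t.$$
The right side tends to zero. The selected set is thus eventually nonincreasing, and so eventually constant.

For deterministic $t_0$ and $Q$, consider the process that projects $u_{t_0}$ onto the subspace of $Q$ and then takes unthresholded steps there, using the same batches. Every run eventually agrees with one of these countably many processes. For each of them, (S1) and Lemma 1 give, once $\eta_tM\le1$,
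$$\mathbb E[h(u_{t+1})\mid\mathcal F_t]\le(1+C\eta_t^2)h(u_t)-\eta_t\|\nabla h(u_t)\|_{t,*}^2.\tag{S4}$$
The Robbins–Siegmund theorem completes the proof. ∎

From now on we work with one such unthresholded process.

We divide time into windows $[t_j,t_{j+1}]$ of length $T_j=\tau_{t_{j+1}}-\tau_{t_j}$. In regime (F), each window is one step. In regime (S), a window ends as soon as its length reaches $\bar\eta/2$. In both cases $T_j$ is bounded away from zero, eventually $T_j\le\bar\eta$, and $\tau_{t_j}\asymp j$.

In regime (S), the sum of $\eta_t^2$ over window $j$ is $O(j^{-2-\kappa})$. Let $\xi_t$ be uniformly bounded martingale differences. By the maximal Azuma inequality, the bound
$$\Big|\sum_{t\in I}\eta_t\xi_t\Big|\le j^{-1-\kappa/3}\quad\text{for every subinterval $I$ of window }j\tag{S5}$$
fails with probability at most $C\exp(-j^{\kappa/3}/C)$. Almost surely it therefore holds for all large $j$.

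By Lemma 1, the sampling errors are bounded after multiplication by $\mathbf 1\{h(u_t)\le n\}$. Since $h(u_t)$ converges, taking all integers $n$ shows that (S5) applies to them. With (S3) and Cauchy–Schwarz, it follows that **the diameter of the iterates in a window tends to zero**. This also holds in regime (F).

**Lemma 3.** *Consider points $y_t=(v_t,s_t)$ in a window of length $T\le\bar\eta$. Let a field $X=(X_v,X_s)$ satisfy*
$$|X(y)-X(y')|\le M'|v-v'|+\epsilon|s-s'|,\qquad\epsilon\le1,$$
*on their convex hull. Suppose that*
$$y_{t+1}-y_t=-\eta_t\big(X(y_t)+d_t\big)+n_t,\qquad|d_t^v|\le\frac{|X_v(y_t)|}{100},\qquad|d_t^s|\le\frac{|X(y_t)|}{100},$$
*and that sums of $n_t$ over subintervals have norm at most $\omega$. Let $(\dot v,\dot s)$ be the displacement across the window divided by $T$. Then, everywhere on the hull,*
$$|\dot v+X_v|\le\frac{|X_v|}6+\epsilon|X_s|+\frac{2\omega}T,\qquad|\dot s+X_s|\le\frac{|X_v|+|X_s|}6+\frac{2\omega}T.$$
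*The variable $s$ may be absent.*

*Proof.* Evaluate $X$ at any fixed point of the hull, and let $D$ be the diameter of the image of the hull under $X$. The diameters of the hull in $v$ and $s$ are at most $2T(|X_v|+D)+\omega$ and $2T(|X|+D)+\omega$. Insert these in the Lipschitz bound and use $T(M'+\epsilon)\le1/32$. This gives
$$D\le\tfrac1{15}|X_v|+\tfrac{32}{15}T\epsilon|X_s|+\tfrac{\omega}{30T}.$$
Summing the recursion bounds the two errors by $D+(|X_v|+D)/100+\omega/T$ and $D+(|X|+D)/100+\omega/T$. The claims follow. ∎

**Lemma 4.** *Let $a,b\ge0$ be definable functions on a definable set $Z$ of pairs $(x,s)$. Suppose that along each definable $C^1$ curve $s\mapsto(x(s),s)\in Z$, defined for all large $s$, we eventually have $a\le\varepsilon(s)b$ for some small $\varepsilon$. Then one small $\varepsilon$ works at all points of $Z$ with large $s$.*

*Proof.* Let $e(s)$ be the supremum of $a/(a+b)$ over the fiber at $s$, with $0/0=0$ and $\sup\emptyset=0$. If $e$ is eventually zero there is nothing to prove. Otherwise choose a definable curve attaining at least $e/2$. The hypothesis shows that $e$ is small. Once $e\le1/2$, we have $a\le2eb$ on the whole fiber. ∎

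In Lemmas 5–7, $K$ is any compact definable set and $F$ is any definable $C^1$ function near $K\times[0,\infty)$. We write
$$g=|\nabla_vF|,\qquad q=\partial_sF.$$
The *fiber* over $(s,z)$ is $\{v\in K:F(v,s)=z\}$. We work on a strip $s>s_1$, $0<z<z_0\le1$, increasing $s_1$ when needed.

**Lemma 5.** *For each $\alpha>0$ there are a strip and a positive definable function $k_2$ on it, piecewise the $z$-derivative of a definable function, with $k_2\le2e^{\alpha s}/z$. At every point of the fiber over $(s,z)$,*
$$k_2\max\{g,|q|\}\ge\tfrac23,\qquad\text{and}\qquad g<|q|\ \Longrightarrow\ q<0,\ \ k_2|q|\le2.$$

*Proof.* We first claim that, on a suitable strip,
$$\max\{g,|q|\}\ge ze^{-\alpha s}.\tag{S6}$$
Otherwise there is a definable curve of violations with $s\to\infty$ and $z\downarrow0$. Parametrize it by $s$. Since $v'\to0$, we eventually have $|z'|\le|q|+g|v'|\le2ze^{-\alpha s}$. Then $\log z$ is bounded, a contradiction.

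Let $\Sigma$ be the set of $(s,z)$ whose fiber contains a point with $g<|q|$. Choose such a point $v(s,z)$ definably. On an interval in $\Sigma_z=\{s:(s,z)\in\Sigma\}$, differentiating $F(v(s,z),s)=z$ gives $|\partial_sv|>1$, except at finitely many points. The variation of $v(\cdot,z)$ is uniformly bounded. Hence every component of $\Sigma_z$ has length at most a constant $C_0$.

For $z$ near zero, the left endpoints of these components are finitely many definable $C^1$ functions $\sigma_i(z)$. By shrinking the strip, we may discard those that stay bounded as $z\downarrow0$. The others tend to $+\infty$ and have $\sigma_i'<0$.

Consider any definable curve with $F(v(z),s(z))=z$ and $0\le s(z)-\sigma_i(z)\le C_0$. Both $v$ and $s-\sigma_i$ are bounded. Thus $v'/\sigma_i'\to0$ and $s'/\sigma_i'\to1$: the extended limits exist by definability, and any other value contradicts boundedness. Differentiation gives
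$$1/\sigma_i'=q+o(1)(g+|q|).$$
By definable choice, after decreasing $z_0$,
$$|q-1/\sigma_i'(z)|\le(g+|q|)/4\tag{S7}$$
on every fiber with $0\le s-\sigma_i(z)\le C_0$.

On $\Sigma$, put $k_2=-\sigma_i'(z)$ for the first such $i$. Inequality (S7) gives both assertions about fibers. Applying $k_2|q|\le2$ and (S6) at the chosen point gives the upper bound on $k_2$. Off $\Sigma$, put $k_2=e^{\alpha s}/z$ and use (S6). ∎

**Lemma 6.** *Let $\alpha>0$ and let $\varepsilon_0$ be small. There are small functions $\varepsilon\ge\varepsilon_0$, $\delta\ge12\varepsilon$ and $\varepsilon_1$, and a bounded continuous definable function $\Phi$ on a strip, with the following properties. Off finitely many definable $C^1$ curves $z=c_i(s)$, the function $\Phi$ is $C^1$, and $k=\Phi_z$ satisfies*
$$0\le k\le2e^{2\alpha s}/z,\qquad|\Phi_s|\le e^{2\alpha s}z^{-\alpha}.\tag{S8}$$
*On the corresponding fibers,*
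$$|\Phi_s+kq|\le\varepsilon_1+\varepsilon kg,\tag{S9}$$
$$kg\ge\tfrac23\ \text{ if }g\ge\delta|q|,\qquad k\delta|q|\le2\ \text{ if }g<\delta|q|.\tag{S10}$$

*Proof.* *Construction.* On each nonempty fiber, choose definably a minimizer $v(s,z)$ of $g$. Put $k_1=\sum_i|\partial_zv_i|$ where these derivatives exist, and $k_1=0$ elsewhere. Differentiation gives $1=\langle\nabla_vF,\partial_zv\rangle$. So for each $s$ and all but finitely many $z$,
$$k_1g\ge1\quad\text{on the whole fiber}.\tag{S11}$$
Also $\int k_1\,dz$ is bounded uniformly in $s$.

For now let $\delta\in(0,1)$ be an independent parameter. Define
$$k=\min\{k_1,k_2/\delta\},\qquad\varphi(s,z,\delta)=\int_0^zk(s,z',\delta)\,dz',\qquad\Lambda(s,\delta)=\varphi(s,z_0,\delta).$$
The functions $\varphi$ and $\Lambda$ are bounded. They are also definable. Indeed, cell decomposition splits the integral into boundedly many intervals with definable endpoints, and on each interval $k$ has a definable primitive.

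Let $U$ be an open definable set of triples $(s,z,\delta)$, with complement of dimension at most two, on which $\varphi$ and $\Lambda$ are $C^1$, $\varphi_z=k$, and (S11) holds.

*An estimate uniform in $\delta$.* Both $\varphi$ and $\Lambda-\varphi$ are nonincreasing in $\delta$. Hence $\varphi_\delta=\mu\Lambda_\delta$ on $U$ for a definable $\mu\in[0,1]$. For $(s,F(v,s),\delta)\in U$, put
$$E=\varphi_s+kq-\mu\Lambda_s.$$
Along any definable $C^1$ curve $(v(s),\delta(s))$ in this set, the chain rule reads
$$\frac{d\varphi}{ds}=E+k\langle\nabla_vF,v'\rangle+\mu\frac{d\Lambda}{ds}.$$
Since $\varphi$, $\Lambda$ and $v$ are bounded, their derivatives along the curve have small norms. Lemma 4 gives a small $\varepsilon$, independent of $\delta$, such that
$$|E|\le\varepsilon(s)(1+kg).$$
Enlarge it so that $\varepsilon\ge\varepsilon_0+e^{-\alpha s}$.

*Choice of $\delta$.* The pairs $(s,\delta)$ for which infinitely many $z$ satisfy $(s,z,\delta)\notin U$ form a set of dimension at most one. So for some constant $b\in[12,13]$, the graph of $\delta(s)=b\varepsilon(s)$ eventually avoids this set. Put $\Phi(s,z)=\varphi(s,z,\delta(s))$.

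For large $s$, the points with $(s,z,\delta(s))\notin U$ lie on finitely many curves $c_i$. The bound on $k$ in (S8) follows from Lemma 5. It makes $\Phi$ Lipschitz in $z$, locally uniformly in $(s,z)$. As $\Phi$ is continuous off the curves, it is continuous everywhere.

Off the curves,
$$\Phi_s+kq=E+\mu\frac d{ds}\Lambda(s,\delta(s)).$$
This proves (S9) with $\varepsilon_1=\varepsilon+|\frac d{ds}\Lambda(s,\delta(s))|$. Lemma 5 and (S11) give (S10).

Finally, along any definable curve $z(s)$ avoiding the $c_i$, we have $\Phi_s=d\Phi/ds-kz'$. The bounded functions $\Phi$ and $z^\alpha$ have derivatives tending to zero, so $\Phi_s=o(e^{2\alpha s}z^{-\alpha})$. Definable choice gives the second bound in (S8). ∎

**Lemma 7.** *Suppose $F$ is bounded below. Let $y(\tau)=(v(\tau),s(\tau))$, defined for large $\tau$, be a continuous piecewise linear path in $K\times[0,\infty)$ with locally finitely many pieces. Assume $s\to\infty$ and put $r=e^s$. Suppose that, for some small $\varepsilon_0$ and some $\beta\in(0,1]$, almost everywhere*
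$$
\begin{aligned}
|r^2\dot v+\nabla_vF|&\le g/6+\varepsilon_0(s)|q|+r\tau^{-1-\beta},\\
|r^2\dot s+q|&\le(g+|q|)/6+r\tau^{-1-\beta}.
\end{aligned}\tag{S12}
$$
*Then $\int^\infty|\dot v|\,d\tau<\infty$.*

*Proof.* All estimates are for large $\tau$. Write $\hat g=g/r^2$ and $\hat q=q/r^2$. The symbol $\iota$ denotes a nonnegative integrable function of $\tau$, which may change from line to line.

*Step 1: energy.* From (S12),
$$|r^2\dot y+\nabla F|\le\tfrac12|\nabla F|+2r\tau^{-1-\beta},\qquad\dot F\le-\frac{|\nabla F|^2}{4r^2}+4\tau^{-2-2\beta}.\tag{S13}$$
Thus $z(\tau)=F(y(\tau))$ converges. Subtract a constant from $F$ so that the limit is zero. Integration gives
$$\int_\tau^\infty(r|\dot y|)^2\le C\big(\max\{z(\tau),0\}+\tau^{-1-2\beta}\big).\tag{S14}$$
Since $\dot r=r\dot s$, Cauchy–Schwarz gives $r\le C\sqrt\tau$.

Put $\zeta(\tau)=\tau^{-1-\beta/2}$, and call a time *low* if $z\le\zeta$. Apply (S14) from the first low time in $[2^i,2^{i+1}]$, if there is one. The integral of $|\dot y|$ over the low times in this interval is at most $C2^{-i\beta/4}$. Hence
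$$\int_{\rm low}\tau^{\beta/8}|\dot y|\,d\tau<\infty.\tag{S15}$$
By (S13), $\hat g+|\hat q|$ is also integrable over the low times.

Take $\alpha=\beta/24$ in Lemmas 5 and 6. We claim that
$$|\hat q|\le2\dot s+4\hat g+\iota.\tag{S16}$$
At low times every term is integrable. At other times $z>0$. If $g<|q|$, then $q<0$ by Lemma 5, and (S12) gives $\dot s\ge\frac23|\hat q|-\iota$. If $g\ge|q|$, then $\dot s\ge-\frac43\hat g-\iota$. Either case gives (S16).

*Step 2: the control function.* Set
$$\Psi(\tau)=\Phi\big(s(\tau),\max\{z(\tau),\zeta(\tau)\}\big).$$
This function is bounded, continuous and definable on compact intervals. It is therefore locally absolutely continuous. We show that, for some small $\varepsilon_2$,
$$\dot\Psi\le-\hat g/6+\varepsilon_2(s)(\hat g+|\hat q|)+\iota.\tag{S17}$$
Up to finitely many points, each compact time interval splits into finitely many intervals of the three types below. We repeatedly use $|\dot s|\le2(\hat g+|\hat q|)+\iota$. Also, while the argument of $\Phi$ follows a curve $c_i$, we have $\dot\Psi=\frac d{ds}\Phi(s,c_i(s))\,\dot s$, and the first factor is small in absolute value.

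(a) *Low times.* Off the curves, (S8) and $\dot\zeta<0$ give
$$\dot\Psi\le r^{2\alpha}\zeta^{-\alpha}|\dot s|\le C\tau^{3\alpha}|\dot y|.$$
The last bound also holds on the curves. It is integrable over the low times by (S15), as is $\hat g$. This gives (S17).

(b) *Other times, with $z=c_i(s)$.* Along a definable curve in $\{F(v,s)=c_i(s)\}$, we have $c_i'-q=\langle\nabla_vF,v'\rangle$. By Lemma 4, $|c_i'-q|\le\tilde\varepsilon g$ on this set for some small $\tilde\varepsilon$. Along our path, therefore,
$$-\tilde\varepsilon g|\dot s|\le\langle\nabla_vF,\dot v\rangle\le g\big(-\tfrac56\hat g+\varepsilon_0|\hat q|+\iota\big).$$
Thus $\frac56\hat g\le\tilde\varepsilon|\dot s|+\varepsilon_0|\hat q|+\iota$, which is trivial when $g=0$. With the bound on $\dot\Psi$ along $c_i$, this gives (S17).

(c) *Other times, off the curves.* By (S9), (S12) and $\delta\ge12\varepsilon$,
$$
\begin{aligned}
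\dot\Psi&=(\Phi_s+kq)\dot s+k\langle\nabla_vF,\dot v\rangle\\
&\le\varepsilon_1|\dot s|+k\hat g\big(\tfrac14\delta|q|-\tfrac23g+2r\tau^{-1-\beta}\big)\\
&\le\varepsilon_1|\dot s|+k\hat g\big(\tfrac14\delta|q|-\tfrac12g\big)+6k\tau^{-2-2\beta}.
\end{aligned}
$$
Here $z>\zeta$, so (S8) bounds the last term by $C\tau^{\alpha-1-3\beta/2}$, which is integrable. For the middle term use (S10). If $g\ge\delta|q|$, it is at most $-\hat g/6$. Otherwise it is at most $\hat g/2\le-\hat g/6+\delta|\hat q|$. This proves (S17).

*Step 3: integration.* Combining (S16) and (S17),
$$\dot\Psi\le-\big(\tfrac16-5\varepsilon_2\big)\hat g+2\varepsilon_2(s)\dot s+\iota.$$
The integrals of $\varepsilon_2(s)\dot s$ are bounded because $\varepsilon_2$ is small. Since $\Psi$ is bounded, $\int\hat g<\infty$. By (S16) again, $\int\varepsilon_0(s)|\hat q|<\infty$. Finally, (S12) gives $|\dot v|\le\frac76\hat g+\varepsilon_0|\hat q|+\iota$. ∎

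***Proof of Theorem 1.***

**Parts 1) and 2)** These follow from Lemma 2 and $|W|^2\le Ch$.

**Part 3)** Put $\beta=\kappa/4$ in regime (S), and $\beta=1$ in regime (F).

*Case A: $|O_t|\to\infty$.* Use (S2) with $w_t=W_t/B$, $r_t=|O_t|$, $\theta_t=O_t/r_t$ and $s_t=\log r_t$. Let $K$ be the product of a closed ball containing all $w_t$ with the annulus $\frac12\le|\theta|\le2$. Window diameters tend to zero, so the convex hull of each late window lies in $K\times[0,\infty)$.

The field $X$ is bounded, locally Lipschitz and definable there. Along definable curves in the open dense set where it is $C^1$,
$$|\partial_sX|\le|dX/ds|+M'|v'|.$$
By Lemma 4, $|\partial_sX|\le\varepsilon_*(s)$ on that set for some small $\varepsilon_*$. Integration and continuity give, for large $s,s'$,
$$|X(v,s)-X(v',s')|\le M'|v-v'|+\varepsilon_*(\min\{s,s'\})\,|s-s'|.$$

Let $\hat X$ be the batch version of $X$ at $y_t=(v_t,s_t)$. It is conditionally unbiased. For $r_t\ge B$ we have $r_t|\hat X|=\|\nabla h_{A_t}(u_t)\|_{t,*}\le C$, and (1) reads
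$$w_{t+1}=w_t-\eta_t\hat X_w,\qquad O_{t+1}/r_t=(1-\eta_t\hat X_s)\theta_t-\eta_t\hat X_\theta.$$
Since $\hat X_\theta\perp\theta_t$, normalizing and taking logarithms gives
$$y_{t+1}-y_t=-\eta_t\hat X+e_t,\qquad|e_t^v|\le C\eta_t^2|\hat X_v||\hat X|,\qquad|e_t^s|\le C\eta_t^2|\hat X|^2.$$

In regime (F), $\hat X=X\to0$. So Lemma 3 applies with $d_t=-e_t/\eta$ and $\omega=0$.

In regime (S), take $d_t=0$ and $n_t=-\eta_t(\hat X-X)+e_t$. For each integer $n$, apply (S5) to the bounded martingale differences
$$r_{t_j}(\hat X-X)\,\mathbf 1\big\{h(u_t)\le n,\ r_t\ge\max(B,r_{t_j}/2)\big\},\qquad t_j\le t<t_{j+1}.$$
For some $n$ the indicator eventually equals one. The sum of $|e_t|$ over window $j$ is $O(j^{-2-\kappa}/r_{t_j})$. So Lemma 3 applies with $\omega=Cj^{-1-\kappa/3}/r_{t_j}$.

Join the points $y_{t_j}$ linearly at times $\tau_{t_j}$. By Lemma 3, this path eventually satisfies (S12) with $\varepsilon_0(s)=\varepsilon_*(s-1)$. By Lemma 7, $v_{t_j}$ converges. Since window diameters tend to zero, $W_t$ and $O_t/|O_t|$ converge.

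*Case B: $\liminf|O_t|<\infty$.* Let $\bar u$ be a cluster point, with damping factor $\bar\rho$. Use coordinates $v=(\bar\rho W,O)$, and now let $X$ be the gradient of $h$ in these coordinates. On a sufficiently small ball around $\bar u$, the field $X$ is $M'$-Lipschitz, $|\bar\rho^2/\rho_t^2-1|\le1/100$, and the KL inequality holds.

Join the window endpoints linearly. On late windows inside the ball, Lemma 3 and (S5) give
$$|\dot v+X|\le|X|/6+\tau^{-1-\beta}.$$
Put $z=h-h(\bar u)$ and $Z=z+2\tau^{-1-2\beta}$. Then
$$\dot Z\le-\tfrac14\big(|X|+\tau^{-1-\beta}\big)^2.$$

Add a concave power to the KL function so that $\psi'(x)\ge x^{-(1+\beta)/(1+2\beta)}$, and extend $\psi$ to an odd function. Since $|Z|/2\le\max\{|z|,2\tau^{-1-2\beta}\}$, concavity gives
$$\psi'(|Z|/2)\big(|X|+\tau^{-1-\beta}\big)\ge\tfrac12\qquad(Z\ne0).$$
Hence $\frac d{d\tau}\psi(Z/2)\le-|\dot v|/20$ whenever $Z\neq0$. During a stay in the ball, $Z$ is strictly decreasing and so vanishes at most once.

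Lemma 2 gives $Z\to0$ along such stays. The length of a stay therefore tends to zero as its starting time tends to infinity. The path returns arbitrarily close to $\bar u$, so it eventually remains in the ball and has finite length. Thus $u_t\to\bar u$.

**Part 4)** By (S3),
$$\sum_t\frac{\eta_t}{\rho_t^2}\Big(|\nabla_{W_Q}h(u_t)|^2+\rho_t^2|\nabla_Oh(u_t)|^2\Big)<\infty,\qquad\sum_t\frac{\eta_t}{\rho_t^2}\ge\frac1C\sum_t\frac{\eta_t}{\tau_t}=\infty.$$
The bracket therefore has lower limit zero. ∎

## S3 PROOF OF THEOREM 2

**Preliminaries.** Write the hyperplane as $w$ and the leaves as $b\pm a$. With $\mathbf H(w)=(H(w),H(2w))$,
$$h=\tfrac12b^2+\tfrac14|a\mathbf H(w)-(1,2)|^2+\lambda_2w^2.$$
If $w=0$, then $h\ge5/4$. Taking $b=0$, $a=1/H(w)$ and $w\downarrow0$ shows that $\inf h=0$.

For $w>0$, let $\chi=H(2w)/H(w)$. It equals $(6-8w^2)/(3-w^2)$ for $w\le1/2$, and $1/H(w)$ for $w\ge1/2$. So $\chi$ is nonincreasing, with values in $[1,2)$. The optimal leaves $b=0$, $a=a^*(w)$ give the value
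$$\frac{(2-\chi)^2}{4(1+\chi^2)}+\lambda_2w^2.$$
The first term is nondecreasing in $w$. Differentiating gives
$$\partial_wh(w,a^*(w))\ge2\lambda_2w>0.\tag{S18}$$
By the symmetry $(w,a)\mapsto(-w,-a)$, the function $h$ has no stationary point with $w\ne0$.

**Part 1)** Suppose that the objective never increases and that $w_t\to\bar w$. Then $h(u_t)<5/4$. So $w_t\ne0$, and $w_t$, $b_t$ and $a_tH(w_t)$ are bounded. This gives $|O_t|\le C/|w_t|$.

The threshold gives $|w_{t+1}|\ge\sqrt{2\eta\lambda_0}\,\rho_t^{-\nu/2}$. Hence $\rho_{t+1}\le C\rho_t^{\nu/2}$. Since $\nu<2$, the leaves are bounded and $\bar w\ne0$. By symmetry, assume $\bar w>0$.

The hyperplane learning rate is now bounded away from zero, so $\partial_wh(\bar w,a_t)\to0$. Also $a_{t+1}-a_t=-\frac\eta2\partial_ah(u_t)$, and $a_t$ is bounded. Summing this recursion shows that the Cesàro means of $a_t$ converge to $a^*(\bar w)$.

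The function $a\mapsto\partial_wh(\bar w,a)$ is convex, because its quadratic coefficient is $\frac12\langle\mathbf H(\bar w),\mathbf H'(\bar w)\rangle\ge0$. Jensen's inequality gives $\partial_wh(\bar w,a^*(\bar w))\le0$, contradicting (S18).

**Part 2)** By Theorem 1, $h(u_t)\le P(u_0)<5/4$, so the feature is never dropped. If the leaves did not escape, the iterates would converge to a stationary point with $w\ne0$. No such point exists.

**Part 3)** Run the iteration without thresholding. When $\sum\eta_t^2$ is sufficiently small, (S4) holds from the first step. The maximal inequality for nonnegative supermartingales then gives
$$\mathbb P\Big(\sup_th(u_t)\ge1\Big)\le\tfrac14\exp\Big(C\sum_t\eta_t^2\Big)\le\tfrac12.$$
On the complementary event, $|a_t\mathbf H(w_t)|\ge\sqrt5-2$. Hence $|a_tw_t|\ge c_0$ for an absolute constant $c_0>0$. Since $|a_{t+1}|\le|O_{t+1}|\le2B\rho_t$, we get
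$$|w_{t+1}|\ge\frac{c_0}{2B\rho_t}\ge\frac{\sqrt{2\eta_t\lambda_0}}{\rho_t}$$
when $\sum\eta_t^2$ is sufficiently small. On this event the process therefore coincides with (1). A finite limit would be a stationary point with $h\le1$, which is impossible. By Theorem 1, $|O_t|\to\infty$ almost surely on this event. ∎
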